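# BRANCHING IMPORTANCE SAMPLING FOR SIMULATIONS WITH UNKNOWN DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simulation of $H$ transitions, with an output in $[-1,1]$, is to be evaluated under each of $M$ history-dependent input distributions. The simulator is a black box whose state can be copied. We give an explicit procedure, based on likelihood ratios and branching, that estimates all $M$ means to within $(1+\gamma)\varepsilon$ with probability $1-\delta$. We compare it, system by system, with the best sequential procedure of accuracy $\varepsilon$ that knows the dynamics and can generate any path at will. Cost is taken in the worst case over bounded noisy outputs, and only use of the simulator is counted. For $\delta\le 1/M$, our expected number of runs is optimal up to a factor depending only on $\gamma$. A second version is optimal in the number of transitions, up to a further power of $\log H$. For larger $\delta$ a factor of order $\log M/\log(1/\delta)$ appears, and we show that it cannot be avoided.

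## 1. INTRODUCTION

Importance sampling allows one experiment to stand in for many. Let $P_1,\dots,P_M$ be the path distributions of a stochastic system at $M$ parameter values, and let $Q$ dominate them all. The mean of an output $X$ can then be written as

$$\alpha(\theta)=E_\theta X=E_Q\{X\,dP_\theta/dQ\},\qquad \theta=1,\dots,M. \tag{1}$$

Glynn and Iglehart (1987) worked out these likelihood ratios for Markov chains and generalized semi-Markov processes, and proposed using (1) to obtain an entire response surface from one simulation. They also identified two obstacles. A sampling distribution taken from the model family can have enormous variance at distant parameter values. The best sampling distribution is usually not Markov and involves unknown normalizing constants, so it is hard to generate. Their paper ends by asking for better ways to make the choice.

We show that, for bounded outputs, both obstacles can be overcome if the state of the simulator can be copied. Our procedure looks only at likelihood ratios. It decides for itself which inputs to draw, when to split a run, and when to stop. Apart from a small loss of accuracy, it competes on every system with the best procedure designed for that system. The competitors include all sampling distributions, all sequential designs, all splitting schemes and all nonlinear estimators. When runs are counted, the comparison does not depend on the horizon, the state space or the distance between parameter values.

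The search for one good sampling distribution for many targets goes back at least to Evans (1963). Beh and Morio (2026) characterize optimal densities for several expectations, and He and Owen (2014) optimize over mixtures. Chatterjee and Diaconis (2018) determine the sample size needed with a given sampling distribution. For black-box systems, Kearns, Mansour and Ng (2000) evaluate many policies on common trajectory trees, whose size can be exponential in the horizon. Dann, Ghavamzadeh and Marinov (2023), Chen, Pacchiano and Paschalidis (2024), and Russo and Pacchiano (2025) obtain system-dependent bounds for evaluating several policies in finite Markov decision processes. We know of no earlier procedure that matches the best system-specific design for arbitrary unknown dynamics.

Section 2 formulates the problem and states the main theorem. Section 3 constructs the branching sampler and shows that its efficiency is within a factor of three of the ideal sampling distribution. Section 4 develops the corresponding finite-sample theory. Section 5 gives the complete procedure, and Section 6 shows by example that its main features are needed. The longer proofs are in the Appendix. Throughout, $C$ denotes a universal constant, and $0/0=0$.

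## 2. RESPONSE SURFACES FOR STOCHASTIC SIMULATIONS

The history of a run after $t$ transitions is $v_t=(u_1,o_1,\dots,u_t,o_t)$, with entries in standard Borel spaces. At parameter value $\theta$, the next input $u_{t+1}$ has density $f_\theta(v_t,\cdot)$ with respect to a probability $\nu_{v_t}$. The average of the $M$ input distributions can always serve as $\nu_{v_t}$, so these distributions need not have a common support. The system responds with $o_{t+1}$, drawn from a kernel $T(v_t,u_{t+1},\cdot)$ that does not depend on $\theta$. In a generalized semi-Markov process, the inputs are the new states and clock readings, and $T$ is the event-scheduling program.

Each transition also generates an independent uniform variable $\zeta_t$, which is not displayed. After $H$ transitions the simulator reports

$$X=h(v_H,\zeta_1,\dots,\zeta_H)\in[-1,1],$$

where $h$ is an arbitrary measurable function. Our problem is the following.

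> Given the ability to sample from and evaluate the densities $f_\theta$, but no knowledge of $T$ or $h$, estimate $\alpha(\theta)=E_\theta X$ for all $\theta=1,\dots,M$.

A *procedure* repeatedly selects a stored partial run (possibly the empty one) and an input, and has the simulator extend a copy of that run by one transition. The copy retains the earlier $\zeta$'s. These choices, the stopping rule and the final estimates may be randomized and may depend on everything seen so far. The partial runs form a tree. Its leaves are counted as *runs*, and its edges as *transitions*.

An *informed procedure* knows $T$, and may even dictate the responses $o_t$. It can therefore sample histories from any distribution whatever. We ask of it only that

$$P\{|\hat\alpha(\theta)-\alpha(\theta)|>\varepsilon\}\le\delta\quad\text{for each }\theta\text{ and each }h. \tag{2}$$

Let $N_{\rm run}(\varepsilon,\delta)$ be the infimum, over informed procedures satisfying (2), of the expected number of runs in the worst case over $h$. Define $N_{\rm tr}(\varepsilon,\delta)$ in the same way for transitions. Both numbers depend on the particular system $T$.

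**Theorem 1.** Let $0<\varepsilon\le1/4$, $0<\delta\le1/8$ and $0<\gamma\le1$, and put $R=\log(M/\delta)/\log(1/\delta)$. The procedure of Section 5 has two versions, neither of which uses knowledge of $T$ or $h$. For every $T$ and $h$, both stop almost surely and satisfy

$$P\Big\{\max_\theta|\hat\alpha(\theta)-\alpha(\theta)|\le(1+\gamma)\varepsilon\Big\}\ge1-\delta .$$

The first version satisfies

$$E(\text{runs})\le C\gamma^{-12}\,R\,N_{\rm run}(\varepsilon,\delta),$$

and the second satisfies

$$E(\text{transitions})\le C\gamma^{-12}(\log 2H)^{10}\,R\,N_{\rm tr}(\varepsilon,\delta).$$

Note that $R\le2$ when $\delta\le1/M$. In that range, taking $\gamma=1$, ignorance of the dynamics costs at most a factor of two in accuracy and a universal constant in the number of runs.

In what follows, $E_0$ denotes expectation when the inputs are drawn from $\nu$. We write $L_t$ for the vector of likelihood ratios

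$$L_{t\theta}=\prod_{i=1}^t f_\theta(v_{i-1},u_i),$$

so that $E_\theta\varphi(v_t)=E_0L_{t\theta}\varphi(v_t)$ for $\varphi\ge0$.

## 3. IMPORTANCE SAMPLING WITH BRANCHING

Fix positive numbers $\mu_1,\dots,\mu_M$, and consider first the criterion $\sum_\theta\mu_\theta\operatorname{var}_Q(X\,dP_\theta/dQ)$. Its maximum over $h$ occurs when $X$ is a fair sign independent of the history. By the Cauchy–Schwarz inequality, the least value of this maximum is $\sigma_*^2$, where

$$\sigma_*=E_0\Big(\sum_\theta\mu_\theta L_{H\theta}^2\Big)^{1/2}. \tag{3}$$

The minimizing $Q$ has density proportional to the square root in (3). To generate it one transition at a time, we would need conditional expectations over the unknown future.

The way around this difficulty is to observe that the ideal density is a norm of a martingale. A norm lies above its tangent plane. The tangent plane corresponds to a mixture of the given input distributions, and the nonnegative remainder can be supplied by extra copies of the run. Splitting itself is classical; see Kahn and Harris (1951), and Melas (1997) for its use in sensitivity analysis.

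Let $\rho$ be a differentiable, strictly increasing convex function on $[0,\infty)$ with $\rho(0)=0$. Let $b_0,\dots,b_H$ be positive *prices* with $b_t/2\le b_{t+1}\le b_t$. For a nonzero vector $y\ge0$, define $\|y\|_t$ by

$$\sum_\theta\mu_\theta\,\rho(y_\theta/\|y\|_t)=b_t,$$

and set $\|0\|_t=0$. This function is monotone, homogeneous and subadditive.

A *particle* of depth $t$ is a partial run $v$ together with the weight vector $r=L_t/\|L_t\|_t$. Thus every such particle satisfies

$$\sum_\theta\mu_\theta\rho(r_\theta)=b_t. \tag{4}$$

We start from the empty run. Its $M$ weights share a common value, which we call $a$. For a particle of depth $t<H$, put

$$y_\theta(u)=r_\theta f_\theta(v,u),\qquad n(u)=\|y(u)\|_{t+1},\qquad g(u)=\frac{\sum_\theta\mu_\theta\rho'(r_\theta)\,y_\theta(u)}{\sum_\theta\mu_\theta\rho'(r_\theta)\,r_\theta}.$$

Then $g$ is a mixture of the densities $f_\theta(v,\cdot)$. Moreover $g\le n$, because convexity gives, whenever $n(u)>0$,

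$$0\ge b_{t+1}-b_t\ge\sum_\theta\mu_\theta\rho'(r_\theta)\big(y_\theta(u)/n(u)-r_\theta\big).$$

The particle reproduces as follows.

1. Draw one input from $g\,d\nu_v$. It produces the *heir*.
2. Independently, draw a Poisson process of inputs with intensity $(n-g)\,d\nu_v$. These produce the *branches*.
3. For each input $u$ drawn, extend a copy of the run and give it the weights $y(u)/n(u)$.

No integrals have to be computed. Since $\|r\|_{t+1}\le2$, we have $n\le2\sum_\theta f_\theta$. Step 2 can therefore be done by drawing a Poisson number, with mean 2, of candidates from each $f_\theta$, and retaining each with probability $(n-g)/(2\sum_\theta f_\theta)$. On average this takes $O(M^2)$ density evaluations and $O(M)$ solutions of a scalar monotone equation. Rejected candidates never reach the simulator.

The children's inputs have intensity $n=\|L_{t+1}\|_{t+1}/\|L_t\|_t$. Hence, for each $\theta$, their weights have expected total $r_\theta$. By induction, for $\varphi\ge0$,

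$$E\sum_{\text{depth }t}\varphi(v)=aE_0\|L_t\|_t\varphi(v_t),\qquad E\sum_{\text{depth }t}r_\theta\varphi(v)=aE_\theta\varphi(v_t). \tag{5}$$

In particular, $Y_\theta=a^{-1}\sum_{\text{depth }H}r_\theta X$ is unbiased for $\alpha(\theta)$. Let $Z_t$ be the expected number of particles of depth $t$. Every particle of depth less than $H$ has an heir, so the expected number of branches of depth $t$ is $Z_t-Z_{t-1}$.

Runs with a common ancestor are correlated. The next result charges this correlation to the branches, rather than to the transitions. Fix $\kappa\in(0,\infty]$, and call a particle *heavy* for $\theta$ if it is the first on its line of descent with $r_\theta>\kappa$. Write

$$W_\theta=\sum_{\text{depth }H}r_\theta=W'_\theta+W''_\theta,$$

where $W'_\theta$ comes from the lines that contain a particle heavy for $\theta$. Put $\tilde r_\theta=r_\theta I(r_\theta\le\kappa)$.

**Proposition 1.** For each $\theta$,

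$$E(W''_\theta)^2\le E\sum_{\text{depth }H}\tilde r_\theta^2+E\sum_{\text{branches}}\big[\tilde r_\theta(\text{branch})^2+\tilde r_\theta(\text{its parent})^2\big].$$

Now take $\rho(r)=r^2$, $b_t\equiv1$ and $\kappa=\infty$. Proposition 1 and (4) give $\sum_\theta\mu_\theta EW_\theta^2\le Z_H+2(Z_H-1)$. Also $Z_H=a\sigma_*$ by (5), and $|Y_\theta|\le W_\theta/a$. This proves the following theorem.

**Theorem 2.** With these choices, for every $T$, $h$ and $H$,

$$E(\text{runs})\cdot\sum_\theta\mu_\theta\operatorname{var}Y_\theta\le3\sigma_*^2 .$$

The left side is the product of effort and variance that Glynn and Iglehart use to measure efficiency, with every run charged in full.

## 4. BRANCHING: THE FINITE-SAMPLE THEORY

Variance can greatly overstate the effort needed for a given accuracy, because it may be driven by paths of total probability less than $\varepsilon$. We therefore need a different measure of difficulty.

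The two versions of our procedure differ only in their prices.

- To count runs, take $b_t\equiv1$.
- To count transitions, take $b_t=2^{\lfloor\log_2(H-t+1)\rfloor}$ for $t\ge1$, and $b_0=b_1$.

A *block* is a maximal set of depths with the same price. Let $t_1<\dots<t_J=H$ be the last depths of the blocks. In the first version $J=1$. In the second, $J=\lfloor\log_2H\rfloor+1$ and $b_{t_j}=H-t_j+1$. Put

$$D_j=b_{t_j}Z_{t_j},\qquad D=\sum_jD_j .$$

In either version, the expected cost of one tree is at most $D$. In the second this holds because $Z_t$ is nondecreasing and a block of price $b$ contains at most $b$ positive depths.

For $0<\varepsilon\le1/2$, define

$$c(\varepsilon)=\inf\Big\{\sum_jb_{t_j}E_0\lambda_j:\ \ E_\theta\max_j\frac{L_{t_j\theta}}{L_{t_j\theta}+\lambda_j}\le\varepsilon\ \text{ for all }\theta\Big\}, \tag{6}$$

where $\lambda_j$ ranges over nonnegative functions of $v_{t_j}$. One may think of $\lambda_j$ as a sampling intensity at depth $t_j$. We have

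$$b_0/(2\varepsilon)\le c(\varepsilon)\le2b_0M/\varepsilon . \tag{7}$$

For the lower bound, Cauchy–Schwarz gives $E_0\{L_{t_1\theta}^2/(L_{t_1\theta}+\lambda_1)\}\ge1/(1+E_0\lambda_1)$. For the upper bound, take $\lambda_j=\varepsilon^{-1}\sum_\theta L_{t_j\theta}$.

Fix $0<\eta\le1/15$. No informed procedure can do much better than (6) permits.

**Proposition 2.** Let $\varepsilon\le1/4$ and $\delta\le1/8$. Let $N$ be $N_{\rm run}(\varepsilon,\delta)$ in the first version and $N_{\rm tr}(\varepsilon,\delta)$ in the second. Then

$$c\big((1+4\eta)\varepsilon\big)\le\frac{27J^3}{\eta^2}\cdot\frac{\varepsilon N}{\log(1/\delta)} .$$

To attain this bound, we use a function $\rho$ that is nearly quadratic for small weights and nearly linear for large ones. From now on,

$$\kappa=\frac{\eta}{10J},\qquad s=\frac{\kappa^5}{16},\qquad\rho(r)=\frac{r^2}{r+s}. \tag{8}$$

In place of the second moment we use the loss $\psi(w)=w^2/(1+w)$.

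**Proposition 3.** Let $\varepsilon\le1/2$, $c=c(\varepsilon)$ and $m=\sum_\theta\mu_\theta$. For every choice of positive $\mu_\theta$'s,

$$D\le a\,(c/s+Jm\varepsilon), \tag{9}$$

$$\sum_\theta\mu_\theta E\psi(W_\theta)\le a\Big[(1+2\eta)\,m\varepsilon+\frac{3c}{\eta s}\Big]. \tag{10}$$

This is the central estimate. The sampler never sees the intensities in (6), yet for large $m$ its average loss per unit of weight is at most about $\varepsilon$. The main difficulty is that a weight may become large and later be diluted by branching. The final weights would then conceal a bottleneck. The proof controls this with a concave function of the whole weight vector.

## 5. RESPONSE SURFACE ESTIMATION USING BRANCHING

Proposition 3 controls only an average over $\theta$, and the right $\mu_\theta$'s depend on the system. We learn them from the identity $EW_\theta=a$. Glynn and Iglehart use the known mean of a likelihood ratio as a control variate. Here a persistent shortfall of $W_\theta$ signals that $\theta$ is being neglected, and we respond by a multiplicative update (see Arora, Hazan and Kale (2012)).

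Given $\varepsilon\le1/2$, put $\varepsilon'=(1+7\eta)\varepsilon$, $\ell=\log(2M/\delta)$ and $z_{1\theta}=b_0/(M\varepsilon^2)$. For $k=1,2,\dots$, proceed as follows.

1. Grow a tree using (8) and $\mu_\theta=z_{k\theta}+2b_0/M$. Let $a_k$ be its initial weight, and let $A_k=a_1+\dots+a_k$.
2. Record $W^\pm_{k\theta}=\sum_{\text{depth }H}r_\theta(1\pm X)/2$ and $W_{k\theta}=W^+_{k\theta}+W^-_{k\theta}$.
3. Set $z_{k+1,\theta}=z_{k\theta}\,e^{\eta(1-\varepsilon')a_k}(1+W_{k\theta})^{-\eta}$.
4. Stop if, for every $\theta$,
$$1-\frac1{A_k}\Big[\sum_{i\le k}\log(1+W_{i\theta})-2\ell\Big]\le(1+8\eta)\varepsilon. \tag{11}$$

On stopping, report $\hat\alpha(\theta)=l^+_\theta-l^-_\theta$, where

$$l^\pm_\theta=\frac1{A_k}\Big[\sum_{i\le k}\log(1+W^\pm_{i\theta})-\ell\Big].$$

Accuracy follows from an argument familiar in off-policy evaluation; see Karampatziakis, Mineiro and Ramdas (2021) and Sakhi et al. (2024). Given the earlier trees, $W^\pm_{k\theta}$ has mean $a_k(1\pm\alpha(\theta))/2$. Hence

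$$e^{-A_k(1\pm\alpha(\theta))/2}\prod_{i\le k}(1+W^\pm_{i\theta})$$

is a nonnegative supermartingale starting at 1. By the maximal inequality, with probability at least $1-\delta$ none of these $2M$ processes ever exceeds $e^\ell$. On that event $(1\pm\alpha(\theta))/2\ge l^\pm_\theta$, and so $|\hat\alpha(\theta)-\alpha(\theta)|\le1-l^+_\theta-l^-_\theta$. Since $(1+W^+)(1+W^-)\ge1+W$, the stopping rule (11) yields

$$\max_\theta|\hat\alpha(\theta)-\alpha(\theta)|\le(1+8\eta)\varepsilon. \tag{12}$$

It remains to bound the effort.

**Proposition 4.** For $\varepsilon\le1/2$ and $\delta\le1/8$, the procedure stops almost surely. Its expected cost, in runs or transitions according to the version, is at most

$$CJ^7\eta^{-10}\,\frac{c(\varepsilon)}{\varepsilon}\,\log(M/\delta).$$

To obtain Theorem 1, take $\eta=\gamma/15$ and apply the procedure with $(1+4\eta)\varepsilon$ in place of $\varepsilon$. The accuracy claim follows from (12), because $(1+8\eta)(1+4\eta)\le1+\gamma$. By Propositions 2 and 4, the expected cost is at most $CJ^{10}\eta^{-12}RN$, as asserted.

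## 6. EXAMPLES AND LIMITATIONS

The first example shows that the factor $R$ is needed. The other two show that neither adaptation nor splitting can be dropped. In each, $\delta\le1/8$.

**Example 1.** Let $H=2$ and $\varepsilon=1/8$. Under every $\theta$, the first input is a uniform vector $u\in\{1,\dots,64\}^M$. System $j$ responds with $o=u(j)$. The second input under $\theta$ is $I(o=u(\theta))$, and the second response is constant.

For $\theta\ne j$, the mean $\alpha(\theta)$ is within $1/32$ of the mean obtained by setting the second input to zero. An informed procedure thus has only two means to estimate. It achieves accuracy $\varepsilon$, even simultaneously in $\theta$, with $C\log(1/\delta)$ runs.

Now let $X$ equal the second input. Then $\alpha(j)=1$ and all other means are $1/64$, so simultaneous accuracy $2\varepsilon$ identifies $j$. Suppose a procedure that does not know $j$ achieves this with probability $7/8$ and at most $n$ expected runs on each system. By Markov's inequality, it succeeds within $2n$ runs with probability at least $3/8$. Each run supplies at most one of 64 symbols. For a fixed value of its own randomization, it can therefore give at most $64^{2n}$ answers within $2n$ runs. Averaging over $j$ gives $64^{2n}\ge3M/8$. For large $M$, the ratio of the two costs is thus at least of order $\log M/\log(1/\delta)$.

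**Example 2.** This is the familiar combination lock. Let $M=2^H$, and identify both parameters and systems with binary words. Parameter $\theta$ supplies its own digits as inputs. System $j$ responds "open" as long as the inputs agree with $j$, and "closed" afterwards. Once it is closed, all parameters supply zeros. Only $H+1$ histories can occur, so $N_{\rm run}\le CH\varepsilon^{-2}\log(1/\delta)$.

Consider independent runs under any one history-dependent input rule, chosen without knowing $j$. The probabilities of supplying the whole word $j$ to system $j$ sum to at most one, so one of them is at most $1/M$. Take $X=\pm1$ on that history and $X=0$ elsewhere. These two outputs cannot be distinguished unless that history is visited. Accuracy $2\varepsilon\le1/2$ therefore requires at least $(1-2\delta)2^H$ runs.

**Example 3.** Let $H=2$ and $M=\lceil\varepsilon^{-2}\rceil$. The first input is constant, and the first response is heads with probability $4\varepsilon$. The second input is $\theta$ after heads and $0$ after tails. An informed procedure can estimate the mean after tails to within $\varepsilon/2$, and each mean after heads to within $1/8$. Hence $N_{\rm run}\le C\varepsilon^{-2}\log(1/\delta)$.

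As in Example 2, a procedure of accuracy $2\varepsilon$ must, when $X\equiv0$, visit each of the $M$ heads histories with probability at least $1-2\delta$. If it can neither copy a run nor dictate the response, Wald's identity shows that it needs at least $(1-2\delta)M/(4\varepsilon)\ge3\varepsilon^{-3}/16$ expected runs.

The procedure also applies to a continuum of parameters. Suppose each $\theta$ has a neighbor $\theta'$ in a finite grid with $\sup_v\int|f_\theta-f_{\theta'}|\,d\nu_v\le\varepsilon/H$. Then $|\alpha(\theta)-\alpha(\theta')|\le\varepsilon$, and it suffices to treat the grid. Steady-state means can be treated, without regeneration, whenever a horizon is known at which the initial bias is uniformly small. In that application our optimality statement concerns only the finite-horizon problem.

Three limitations should be kept in mind. First, the benchmark is a worst case over bounded noisy outputs, and a method that knows more about $h$, as in rare-event simulation, may do better. Second, the likelihood calculations are polynomial in $M$ per transition but are not included in the cost. Third, the constants in Theorem 1, unlike the one in Theorem 2, are large. We have neither optimized them nor tested the procedure numerically.

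## APPENDIX

**Proof of Proposition 1.** We suppress $\theta$. The diagonal terms of $(W'')^2$ are bounded by the first sum. Group the other terms according to the last common ancestor of the two particles. This ancestor has weight $r\le\kappa$.

Given the ancestor and the inputs of its children, the children's subtrees are independent. The subtree of child $i$ contributes at most $\tilde r(i)$ to $W''$ in expectation. Given the ancestor, put $p=E\tilde r(\text{heir})$ and $q=E\sum_{\text{branches}}\tilde r$, so that $p+q\le r$. The branches form a Poisson process independent of the heir. Therefore

$$E\sum_{i\ne i'}\tilde r(i)\tilde r(i')=2pq+q^2\le2rq\le E\sum_{\text{branches}}\big(r^2+\tilde r(\text{branch})^2\big).$$

Summing over ancestors completes the proof. ∎

**Proof of Proposition 2.** We use the standard change-of-measure argument for sequential experiments, as in Kaufmann, Cappé and Garivier (2016). The outputs are chosen so as to test all blocks at once.

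At each depth $t_j$, use $\zeta_{t_j}$ to generate a mark in $\{-1,0,1\}$. Let $X$ be the first nonzero mark of the run, or zero if there is none. Under the *null* output, every mark has the distribution $\pi$ given by $\pi(1)=\pi(-1)=\eta/(2J)$.

Take an informed procedure satisfying (2), with expected cost $N'<\infty$ under the null. Let $\Lambda_j$ be the mean measure, under the null, of the histories of those partial runs of depth $t_j$ that are eventually completed at least once. Then

$$b_{t_j}\cdot(\text{total mass of }\Lambda_j)\le N'. \tag{A1}$$

This is immediate in the first version. In the second, each such partial run accounts for its own $H-t_j+1$ transitions at depths $t_j,\dots,H$.

Let $\lambda^0_j$ be the density of the absolutely continuous part of $\Lambda_j$ with respect to the law of $v_{t_j}$ under $E_0$. Put

$$k=\log\frac1{4\delta}\ge\frac13\log\frac1\delta,\qquad\lambda_j=\frac{9J^2\varepsilon}{\eta^2k}\,\lambda^0_j,\qquad\bar\varepsilon=(1+4\eta)\varepsilon .$$

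By (A1), it suffices to show that these $\lambda_j$ are feasible in the definition of $c(\bar\varepsilon)$.

Suppose instead that, for some $\theta$, the expectation in (6) equals $d>\bar\varepsilon$. Set

$$q=\frac{(1-\eta)\bar\varepsilon}{d}\le1-\eta,\qquad x_j=\frac{qL_{t_j\theta}}{L_{t_j\theta}+\lambda_j},$$

and redefine $x_j=0$ on a null set carrying the singular part of $\Lambda_j$. Under the *positive alternative*, the mark at depth $t_j$ is forced to equal $1$ with probability $x_j(v_{t_j})$, and otherwise has distribution $\pi$. The *negative alternative* forces $-1$ instead.

Consider the positive alternative, and condition on the history and on which marks are forced. If none is forced, $X$ has mean zero. Otherwise, by symmetry of $\pi$, its mean is the probability that all marks before the first forced one vanish. This is at least $1-\eta$. Consequently

$$\alpha(\theta)\ge(1-\eta)E_\theta\max_jx_j=(1-\eta)^2\bar\varepsilon>\varepsilon .$$

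Likewise $\alpha(\theta)<-\varepsilon$ under the negative alternative.

One of the events $\{\hat\alpha(\theta)\le0\}$ and $\{\hat\alpha(\theta)\ge0\}$ has null probability at least $1/2$. By (2), it has probability at most $\delta$ under one of the alternatives. The relative entropy of the procedure's record under the null, with respect to that alternative, is thus at least $\frac12\log(1/\delta)-\log2=k/2$.

For an upper bound, disclose all the marks of a run as soon as it is completed. This can only increase the relative entropy. Undisclosed marks have no influence on the record, so the chain rule adds one term for each distinct mark disclosed. Bounding relative entropy by the chi-square divergence, a mark with forcing probability $x\le1-\eta$ contributes at most

$$\frac{x^2}{1-x}\Big(\frac1{\pi(1)}-1\Big)\le\frac{2Jx^2}{\eta^2}.$$

Also $E_0x_j^2\lambda_j\le q^2d\le2\varepsilon$. The total relative entropy is therefore at most

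$$\frac{2J}{\eta^2}\sum_jE_0x_j^2\lambda_j^0\le\frac{2J}{\eta^2}\cdot J\cdot\frac{2\eta^2k}{9J^2}=\frac{4k}9<\frac k2,$$

a contradiction. Letting $N'$ approach a value at most $N$ finishes the proof. ∎

**Proof of Proposition 3.** Fix feasible $\lambda_j$ in (6). It suffices to prove both bounds with $c$ replaced by $\sum_jb_{t_j}E_0\lambda_j$, and we use $c$ for that sum.

*Step 1: the cost.* Let $\lambda\ge0$ and $n=\|y\|_t$. Either $n\le\lambda/s$, or

$$b_tn=\sum_\theta\frac{\mu_\theta y_\theta^2}{y_\theta+sn}\le\sum_\theta\frac{\mu_\theta y_\theta^2}{y_\theta+\lambda}.$$

Apply this to $y=L_{t_j}$ and $\lambda=\lambda_j$. By (5), $D_j\le a(b_{t_j}E_0\lambda_j/s+m\varepsilon)$. Summing over $j$ proves (9).

*Step 2: lines without a heavy particle.* The function $\psi$ is 1-Lipschitz and satisfies $\psi(w)\le w^2$. Hence

$$\psi(W_\theta)\le W'_\theta+(W''_\theta)^2 . \tag{A2}$$

Since $\tilde r_\theta^2\le2\kappa\rho(r_\theta)$, (4) gives $\sum_\theta\mu_\theta\tilde r_\theta^2\le2\kappa b_t$ at depth $t$. A branch of depth $t$ and its parent together contribute at most $6\kappa b_t$. The expected number of branches in block $j$ is at most $Z_{t_j}$. Proposition 1 therefore yields

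$$\sum_\theta\mu_\theta E(W''_\theta)^2\le8\kappa D. \tag{A3}$$

*Step 3: dilution within a block.* Fix block $j$ and write $b=b_{t_j}$. Since $r\le2\rho(r)$ for $r>s$, every particle in the block satisfies

$$\sum_\theta\mu_\theta r_\theta I(r_\theta>s)\le2b. \tag{A4}$$

Attach a set $F$ of parameters to each particle in the block. A particle first inherits its parent's set, or the empty set at the first depth of the block. Those $\theta$ for which its weight is at most $s$ are then *removed*. Finally, those $\theta$ for which it is heavy are *added*.

Let $I_j$ be the expected total of $\mu_\theta r_\theta$ over all additions in the block, and $O_j$ the same total over all removals. Let $S_j$ be the expected total over the members of the sets $F$ at depth $t_j$. Expected weight is conserved in reproduction. Together with (A4), this gives

$$I_j=O_j+S_j,\qquad S_j\le2D_j . \tag{A5}$$

We claim that $O_j\le2\kappa D_j$.

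For a particle, define

$$G=\frac1b\sum_{\theta\in F}\mu_\theta\sqrt{s\,r_\theta}.$$

Every member of $F$ has $r_\theta>s$, so $G\le2$ by (A4). Define also

$$\Phi(x)=\inf_{0<\omega\le\kappa}\frac12\Big(\omega+\frac{x^2}{\omega}\Big),\qquad x\ge0 .$$

Then $\Phi(0)=0$ and $\Phi'(x)=\max(1,x/\kappa)$.

Consider a particle whose children lie in the same block. For each child, let $G^\circ$ be the value of $G$ computed with the child's weights and the inherited set. The children's inputs have intensity $n(u)$, and their weights are $y(u)/n(u)$. The factors $n(u)$ cancel, and Minkowski's inequality gives

$$E\sum_{\text{children}}(G^\circ)^2=\frac{s}{b^2}\int\Big(\sum_{\theta\in F}\mu_\theta\sqrt{r_\theta f_\theta(v,u)}\Big)^2\nu_v(du)\le G^2 .$$

Using $\omega=\min(G,\kappa)$ in the definition of $\Phi$, we obtain

$$E\sum_{\text{children}}\Phi(G^\circ)\le\Phi(G)+\frac\kappa2\,E(\text{number of branches}). \tag{A6}$$

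If $G=0$, then $F$ is empty and (A6) is trivial.

A removal has $r_\theta\le s$, so it lowers $G$ by at least $\mu_\theta r_\theta/b$. Since $\Phi'\ge1$, it lowers $\Phi$ by at least as much. An addition has $r_\theta>\kappa$, so it raises $G$ by at most

$$\sqrt{s/\kappa}\;\mu_\theta r_\theta/b=\kappa^2\mu_\theta r_\theta/(4b).$$

Additions take place while $G\le2$, where $\Phi'\le2/\kappa$. Each therefore raises $\Phi$ by at most $\kappa\mu_\theta r_\theta/(2b)$.

Sum these changes and (A6) over the block, and use $\Phi\ge0$ at depth $t_j$. After multiplying by $b$, we get

$$O_j\le\frac\kappa2D_j+\frac\kappa2I_j .$$

By (A5), $(1-\kappa/2)O_j\le3\kappa D_j/2$, which proves the claim. Conservation of expected weight also gives $\sum_\theta\mu_\theta EW'_\theta=\sum_jI_j$. Therefore

$$\sum_\theta\mu_\theta EW'_\theta\le2\kappa D+\sum_jS_j . \tag{A7}$$

*Step 4: the weight that is not diluted.* Both the weights and the sets $F$ are functions of the history. Along any one history, a parameter is added at most once. The events that $\theta\in F$ at depth $t_j$ are thus disjoint in $j$, and (5) gives

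$$\sum_jS_j\le a\sum_\theta\mu_\theta P_\theta\{r_\theta(v_{t_j})>s\text{ for some }j\}.$$

By feasibility and Markov's inequality,

$$P_\theta\{L_{t_j\theta}>\lambda_j/\eta\text{ for some }j\}\le(1+\eta)\varepsilon .$$

On the other hand, if $r_\theta>s$ and $L_{t_j\theta}\le\lambda_j/\eta$ at depth $t_j$, then $\|L_{t_j}\|_{t_j}\le\lambda_j/(\eta s)$. By (A4),

$$\sum_\theta\mu_\theta L_{t_j\theta}\,I\big(r_\theta>s,\ L_{t_j\theta}\le\lambda_j/\eta\big)\le\frac{2b_{t_j}\lambda_j}{\eta s}.$$

Taking $E_0$ and summing over $j$, we conclude that

$$\sum_jS_j\le a\Big[(1+\eta)m\varepsilon+\frac{2c}{\eta s}\Big]. \tag{A8}$$

Finally, (9) gives $10\kappa D=\eta D/J\le a(\eta c/s+\eta m\varepsilon)$. Combining this with (A2), (A3), (A7) and (A8) proves (10). ∎

**Proof of Proposition 4.** Write $c=c(\varepsilon)$, $\Gamma=4c/s$ and $z_k=\sum_\theta z_{k\theta}$. Let $E_k$ denote expectation given the first $k-1$ trees. For tree $k$ we have $m=z_k+2b_0$. Hence $\rho(a_k)=b_0/m\le1/2$, and so $a_k\le1$.

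By concavity of $x^\eta$,

$$(1+w)^{-\eta}\le1-\frac{\eta w}{1+w}=1-\eta w+\eta\psi(w).$$

Since $E_kW_{k\theta}=a_k$, it follows that

$$E_kz_{k+1,\theta}\le z_{k\theta}\big[e^{-\eta\varepsilon'a_k}+\eta e^\eta E_k\psi(W_{k\theta})\big].$$

Sum over $\theta$ and apply (10), noting that $z_{k\theta}\le\mu_\theta$. We use the elementary bounds

$$e^{-\eta\varepsilon'a_k}\le1-\eta(1+5\eta)\varepsilon a_k,\qquad e^\eta(1+2\eta)\le1+4\eta,$$

together with $2b_0\varepsilon\le c$, which follows from (7). The result is

$$E_kz_{k+1}\le z_k-\eta^2\varepsilon a_kz_k+\Gamma a_k . \tag{A9}$$

If the procedure has not stopped after tree $k$, then (11) fails for some $\theta$. The update rule then gives

$$z_{k+1}\ge\frac{b_0}{M\varepsilon^2}\exp(\eta^2\varepsilon A_k-2\eta\ell).$$

In particular, $\eta^2\varepsilon z_{k+1}\ge2\Gamma$ once $A_k\ge A^*$, where

$$A^*=\frac1{\eta^2\varepsilon}\Big[2\eta\ell+\log\frac{16M^2}{\eta^2s}\Big].$$

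Here we have used the upper bound in (7).

Let $\tau$ be the number of trees grown. For a fixed integer $n$, put

$$U=\eta^2\varepsilon\,E\sum_{k\le\tau\wedge n}a_kz_k,\qquad V=\Gamma\,EA_{\tau\wedge n}.$$

Both are finite, since $a_k\le1$ and $z_{k+1}\le ez_k$. By (7), $z_1\le2c/\varepsilon\le\Gamma A^*$. Summing (A9) therefore gives

$$U\le\Gamma A^*+V.$$

The trees with $A_{k-1}<A^*$ contribute at most $A^*+1\le2A^*$ to $A_{\tau\wedge n}$. Every other tree that is grown has $\Gamma\le\eta^2\varepsilon z_k/2$. Hence

$$V\le2\Gamma A^*+U/2 .$$

These two inequalities give $U\le6\Gamma A^*$ and $V\le5\Gamma A^*$.

By (9), the conditional expected cost of tree $k$ is at most $a_k(\Gamma+J\varepsilon z_k)$. The first $\tau\wedge n$ trees thus have expected cost at most

$$V+J\eta^{-2}U\le11J\eta^{-2}\Gamma A^*\le CJ^7\eta^{-10}\,\frac c\varepsilon\,\log(M/\delta),$$

by (8). Now let $n\to\infty$. Every tree costs at least one unit, so $\tau<\infty$ almost surely. ∎
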